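# Near-Optimal Influence Minimization on Every Network, with Extra Blockers and for Most Transmission Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

*Influence Minimization* (IMIN) asks for $k$ nodes whose removal minimizes the expected spread of a misinformation seed set under the independent cascade model. On general networks, the known polynomial-time guarantees either depend on the instance or lose a power of the number $n$ of nodes, even when the budget may be exceeded.

We give a randomized polynomial-time algorithm for all directed networks and all edge probabilities. For $k\ge2$ and fixed $\epsilon,\eta>0$, it selects $(k\log n)^{O(\log k)}$ blockers. The spread they leave is at most $1+\epsilon$ times the spread left by the best $k$ blockers when all transmission rates are raised by the factor $1+\eta$. Consequently, on every network, the algorithm is within $1+\epsilon$ of the true optimum for all but an arbitrarily small fixed fraction of the common scalings of the rates. On acyclic networks no change of rates is needed, and transmissions may be arbitrarily correlated. The number of blockers is $n^{o(1)}$ whenever $\log k=o(\sqrt{\log n})$.

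## 1 Introduction

Online social networks carry false information as readily as true information. A platform can respond by launching a counter-campaign, by removing links, or by suspending accounts. The last option leads to *Influence Minimization* (IMIN) via node blocking [11, 12]: given a graph $G$, a seed set $S$ and a budget $k$, remove $k$ nodes so that the expected spread of $S$ is as small as possible.

IMIN is NP-hard, and its objective is not submodular because several blockers may protect a node that none protects alone [12]. Wang et al. [10] call this the *combination effect*. They bound the objective by two submodular functions and obtain a guarantee that depends on how close these bounds are on the given instance. Recent algorithms [3, 4] are much faster, but their guarantees still depend on the instance.

For worst-case guarantees, it is customary to allow extra blockers. If every transmission succeeds, a constant-factor increase of the budget gives a constant-factor approximation of the spread [8]. With random transmissions much less is known. Babay et al. [1] lose $O(n^{2/3})$ in both budget and spread on general graphs, and ask whether their guarantees can be improved.

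In this paper, we show that the number of blockers needed for near-optimal spread is governed by $k$ and $\log n$, provided that the benchmark faces slightly higher transmission rates. The contributions are as follows, for $k\ge 2$ and fixed accuracy parameters.

- On every network, we find in polynomial time $(k\log n)^{O(\log k)}$ blockers whose spread is at most $1+\epsilon$ times the optimum for $k$ blockers at rates raised by the factor $1+\eta$ (Theorem 3.1). The same bound holds for $\eta=1/\mathrm{polylog}(n)$.
- We deduce a $(1+\epsilon)$ guarantee against the unperturbed optimum for all but a small fraction of the scalings of the rates (Corollary 3.2). On acyclic networks the guarantee holds without exception, even for correlated transmissions (Theorem 3.3).
- We introduce a way to learn, from sampled cascades, which nodes must be blocked together. A recursive sampling procedure then builds complete cuts without seeing the cascade they must stop.

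The results are theoretical. The constants are large, and the size bound is informative only for $k\le 2^{c\sqrt{\log n}}$, where $c>0$ is a constant. Proofs that do not appear in the main text are in the appendix.

## 2 Preliminaries

### 2.1 Problem Definition

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and edge probabilities $p(e)\in(0,1]$. Let $S\ne\emptyset$ be the seed set and let $1\le k\le n$.

**Diffusion model.** In the *independent cascade* (IC) model [9], each edge $e$ is *live* independently with probability $p(e)$. The live edges form a *realization*. The spread is the number of nodes reachable from $S$ in it, including the seeds. Paths are directed and simple, and may consist of one node.

**Transmission rates.** Multiplying all transmission rates by $\lambda>0$ replaces $p(e)$ by
$$p_\lambda(e)=1-(1-p(e))^\lambda .$$
In particular, $p(e)\le p_{1+\eta}(e)\le(1+\eta)p(e)$.

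We couple all rates by independent clocks $\tau_e$ with $\Pr[\tau_e>\lambda]=(1-p(e))^\lambda$, and put $\phi_\lambda=\{e:\tau_e\le\lambda\}$. A *sample* is a vector $\tau$. We write $\phi=\phi_1$ and $\psi=\phi_{1+\eta}$. Drawing the state of an edge counts as one step.

**Problem statement.** For a blocker set $B\subseteq V\setminus S$, let $I_\lambda(B)$ be the expected spread in $\phi_\lambda-B$, and let
$$\mathrm{OPT}_\lambda=\min_{|B|\le k} I_\lambda(B)\in[1,n].$$
IMIN asks for a set attaining $\mathrm{OPT}_1$. Our approximation ratios refer to the remaining spread, whereas [10] approximates its decrease.

We use two classical results.

- **Menger's theorem.** The largest number of node-disjoint paths from a set $A$ to a set $X$ equals the smallest size of a node set meeting all such paths. Such a set *separates* $A$ from $X$. It may intersect $A$ and $X$.
- **The BK inequality** [2]. For independent edges and increasing events $\mathcal A_1,\dots,\mathcal A_j$, the probability that they are witnessed by pairwise disjoint sets of live edges is at most $\prod_i\Pr[\mathcal A_i]$.

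### 2.2 Existing Solutions Revisited

**Sandwich framework.** The lower bound of [10] counts nodes protected by a single blocker. The upper bound counts activated nodes that are reachable from an activated blocker. Both can be approximately maximized by a greedy algorithm, but they may be far apart.

**Linear programming.** Babay et al. [1] solve a linear program over sampled realizations. It assigns fractional weights so that most paths from the seeds are long. If the expected number of live paths is polynomial, independent rounding gives spread within $1+\epsilon$ of the optimum with $O(\epsilon^{-1}\log n)$ times the budget.

**Example 2.1.** Consider $N$ layers of $k\ge2$ nodes, with all edges from each layer to the next, each of probability 1. A seed points to the first layer, and the last layer points to many further nodes. Weight $1/N$ on every layer node is a fractional cut of total weight $k$. However, choosing nodes independently with probability $\rho$ covers a whole layer with probability at most $N\rho^k$. Independent rounding therefore needs $\Omega(N^{1-1/k})$ blockers.

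**Limitations.** In this example the layers are visible, so one can block a layer directly. In general the layers depend on the realization, while the blockers must be chosen beforehand. This is the difficulty we address.

## 3 Guided Rounding Strategy

### 3.1 Overview of GuideIMIN

**Theorem 3.1.** *Let $\epsilon,\eta\in(0,1/2]$. On every IC network, a randomized algorithm running in time $\mathrm{poly}(n,1/\epsilon,1/\eta)$ returns a blocker set $B$ with*
$$|B|\le\Big(\frac{k\log n}{\epsilon\eta}\Big)^{O(\log(k/\epsilon))}$$
*such that, with probability at least $1-1/n$,*
$$I_1(B)\le(1+\epsilon)\,\mathrm{OPT}_{1+\eta}.$$

The function $\mathrm{OPT}_\lambda$ is nondecreasing and lies in $[1,n]$, so it can rise sharply only at few rates. This gives a comparison at equal rates.

**Corollary 3.2.** *Let $\epsilon,\gamma\in(0,1/2]$. For every instance there is a set $\mathcal X\subseteq(0,1]$ of Lebesgue measure at most $\gamma$ with the following property. For each $\lambda\in(0,1]\setminus\mathcal X$, in time $\mathrm{poly}(n,1/\epsilon,1/\gamma)$ we find a set $B$ of $(k\log n/(\epsilon\gamma))^{O(\log(k/\epsilon))}$ blockers such that $I_\lambda(B)\le(1+\epsilon)\mathrm{OPT}_\lambda$ with probability at least $1-1/n$.*

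A prescribed rate may belong to $\mathcal X$. For acyclic networks there is no such exception.

**Theorem 3.3.** *Let $\epsilon\in(0,1/2]$, let $G$ be acyclic, and let the realization follow any distribution on subgraphs of $G$ that we can sample. With $\mathrm{poly}(n,1/\epsilon)$ time and samples we find $(k\log n/\epsilon)^{O(\log(k/\epsilon))}$ blockers. With probability at least $1-1/n$, their expected spread is at most $1+\epsilon$ times that of the best $k$ blockers.*

**Roadmap of GuideIMIN.** Section 3.2 reduces the problem to cutting paths that contain a large fraction of a fixed set of marked nodes. Section 4 learns a *guide*, which predicts how marked nodes are arranged in a fresh realization. Section 5 turns a guide into blockers. We prove the ratio $1+6\epsilon$, and the theorems follow by rescaling $\epsilon$.

Throughout, $K=\lceil 8k/\epsilon\rceil\ge16$, and $\ell=2^h$ is the least power of two that is at least $n$.

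### 3.2 Fractional Blockers

The first step is the sample-average linear program used in [1].

**Lemma 3.4.** *In polynomial time we can compute integer weights $w_v\ge0$, zero on $S$ and of total at most $K\ell$, such that the following holds with probability at least $1-1/(2n)$. The expected number of nodes reachable from $S$ in $\psi$ by a path of weight less than $4\ell$ is at most $(1+5\epsilon)\mathrm{OPT}_{1+\eta}$.*

Add a source $s$ with an edge of probability 1 to every seed. Replace each node $v$ with $w_v\ge1$ by a path of $w_v$ *marked* copies, joined by edges of probability 1. Incoming edges enter the first copy, and outgoing edges leave the last. We work in this graph from now on. It has at most $K\ell$ marked nodes and at most $\nu=n+K\ell+1$ nodes.

In a sample, a node is *far* if every path from $s$ to it in $\psi$ contains at least $4\ell$ marked nodes. For a set $Y$ of marked nodes, let $\mathrm{Fail}(Y)$ be the event that some far node is reachable from $s$ in $\phi-Y$.

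Let $B$ consist of the original nodes with a copy in $Y$. If $v$ is reached in $\phi-B$, then its last copy is reached in $\phi-Y$. So when the conclusion of Lemma 3.4 holds,
$$I_1(B)\le(1+5\epsilon)\,\mathrm{OPT}_{1+\eta}+n\Pr[\mathrm{Fail}(Y)].\tag{1}$$
It remains to find a small $Y$ with $\Pr[\mathrm{Fail}(Y)]\le\epsilon/n$. Put $M=20K^2h$ and $T=\lceil\log_2(2n^2/\epsilon)\rceil$.

> **Algorithm 1: GuideIMIN**
> 1. Compute the weights, form the marked graph, and set $Y=\emptyset$.
> 2. Repeat $T$ times:
>    - Draw $10K+M$ samples conditioned on $\mathrm{Fail}(Y)$, by rejection. Skip the round if $\lceil10(10K+M)n/\epsilon\rceil$ trials do not suffice.
>    - Build a guide from these samples (Algorithm 2).
>    - Add the output of Algorithm 3 on this guide to $Y$.
> 3. Return the original nodes that have a copy in $Y$.

## 4 Guide Construction

### 4.1 From One Sample to a Fresh Sample

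A small cut of one realization need not be a cut of another. We show that the clusters on its two sides nevertheless remain separable by few nodes. Put
$$\xi=\frac{\epsilon}{10n\,\big(10K+K\ell(3M+1)\big)},\qquad W(t)=\Big\lceil\frac{16t^2}{\eta^2}\Big\rceil\Big\lceil\log_2\frac1\xi\Big\rceil .$$

**Definition 4.1 (Thin pair).** A pair of node sets $(A,X)$ is $(\lambda,D)$-*thin* if, with probability at least $1-\xi$, at most $D$ nodes separate $A$ from $X$ in a fresh copy of $\phi_\lambda$.

**Lemma 4.2.** *Fix node sets $A,X,C$, a rate $\lambda\in[1,2]$ and an integer $t\ge1$. In $\phi_\lambda-C$, let $R$ be the set reachable from $A\setminus C$, and let $Q$ be the set that reaches $X\setminus C$. With probability at least $1-(3/4)^t$, the following implication holds: if $C$ separates $A$ from $X$ in $\phi_{\lambda+\eta/2}$, then $(R\cup C,Q)$ is $(\lambda,|C|+W(t))$-thin.*

This is the only step that needs independent edges and a change of rates. Its error is exponentially small in $t$, so it can be applied to all small sets $C$ at once. Let $t_1,t_2$ be the least positive integers, and $D_1,D_2,D$ the numbers, given successively by
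$$(\nu+1)^{3K}(3/4)^{t_1}\le\xi,\qquad D_1=K+W(t_1),$$
$$(\nu+1)^{D_1}(3/4)^{t_2}\le\xi,\qquad D_2=D_1+W(t_2),\qquad D=D_1+MD_2 .$$
All of them are polynomial in $k$, $\log n$, $1/\epsilon$ and $1/\eta$.

### 4.2 Learning a Guide

A *list* is a sequence of $\ell$ distinct marked nodes. A *split* $\sigma$ is a position between two consecutive entries. Let $A_\sigma$ be the entries before it and $X_\sigma$ the entries after it.

For $0\le q\le h$, divide each list into $2^q$ consecutive $q$-*blocks* of length $\ell_q=\ell/2^q$. In list $i$, let $\sigma(i,q,m)$ be the split after the $m$-th $q$-block, for $1\le m<2^q$. The *depth* of a split is the least $q$ for which it has this form.

**Definition 4.3 (Guide).** A *guide* consists of disjoint lists, together with a node set $A^+_\sigma\supseteq A_\sigma$ for every split. We write $H$ for the set of listed nodes. There are at most $K$ lists, and $|H|\le K\ell$.

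**Definition 4.4 (Fit).** Given a realization $\phi$ and node sets $Z_\sigma$, let $F_\sigma$ be the set reachable from $A_\sigma\setminus Z_\sigma$ in $\phi-Z_\sigma$. A listed node $v$ is *stray* if, for some $i,q,m$,
$$v\in F_{\sigma(i,q,m)}\quad\text{and}\quad v\notin\bigcup_{m'\le m}A^+_{\sigma(i,q,m')}.$$
We say that $\phi$ *fits* the guide if the sets $Z_\sigma$ can be chosen so that:

- each $Z_\sigma$ has at most $D$ nodes and separates $A^+_\sigma$ from $X_\sigma$ in $\phi$;
- at most $\ell/2$ nodes are stray.

A node is *remote* in $\phi$ if every path from $s$ to it contains at least $2\ell$ listed nodes.

> **Algorithm 2: Guide Construction**
> 1. Start with no lists. For each of the first $10K$ samples, check whether $\phi$ has a path $\pi$ from $s$ to a far node with fewer than $2\ell$ listed nodes. If so:
>    - Let $c(v)$ be the least number of marked nodes on a path from $s$ to $v$ in $\psi$, and let $C_r=\{v\text{ marked}:c(v)=r\}$.
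>    - Choose $\ell$ values $r\in\{1,\dots,4\ell\}$ for which $|C_r|\le K$ and $\pi$ has an unlisted node in $C_r$.
>    - Take one such node for each chosen $r$. In increasing order of $r$, they form a new list.
> 2. For a split $\sigma$ and a sample $\tau$, let $C_\sigma(\tau)$ be a minimum separator of $A_\sigma$ from $X_\sigma$ in $\phi_{1+\eta/2}$, chosen by a fixed rule. Let $R_\sigma(\tau)$ consist of $C_\sigma(\tau)$ and all nodes reachable from $A_\sigma\setminus C_\sigma(\tau)$ in $\phi-C_\sigma(\tau)$.
> 3. Using the remaining samples $\tau_1,\dots,\tau_M$, set $A_\sigma^+=\bigcup_jR_\sigma(\tau_j)$.

Step 1 records the order in which marked nodes occur along cascades. Steps 2 and 3 record how other nodes are positioned relative to each list.

**Lemma 4.5.** *Let $\mathcal E$ be an event of probability at least $\epsilon/n$. Run Algorithm 2 on independent samples conditioned on $\mathcal E$, and draw one more such sample. With probability at least $7/10$, its realization $\phi$ fits the guide and all its far nodes are remote.*

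## 5 Blocker Selection

### 5.1 Recursive Sampling

Let $J=\lceil\log_2(4K)\rceil$, and let $\Lambda$ be the least power of two that is at least $128K^2Dh^2J$. If $\ell\le\Lambda^2$ or $H=\emptyset$, Algorithm 3 simply returns $H$. Otherwise, define $q^*\ge1$ by $\ell_{q^*}=\Lambda^2$. In this section we use only depths $q\le q^*$.

For each list $i$ and depth $q$, partition $H$ into *bags* $P(i,q,1),\dots,P(i,q,2^q)$. A node $v$ goes to $P(i,q,m)$ for the least $m$ with $v\in A^+_{\sigma(i,q,m)}$, and to $P(i,q,2^q)$ if there is no such $m$. If $|P(i,q,m)|>\Lambda\ell_q$, we call both this bag and the $m$-th $q$-block of list $i$ *crowded*.

> **Algorithm 3: Blocker Selection**
>
> Draw $\Lambda^5$ independent uniform nodes of $H$, and call Attach$(u,J)$ for each drawn node $u$.
>
> **Procedure** Attach$(u,j)$. For every uncrowded bag $P$ containing $u$:
> - if $P$ has depth $q^*$, add all of $P$ to the output;
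> - if $j\ge1$, draw $\Lambda^5$ independent uniform nodes of $P$, and call Attach$(u',j-1)$ for each drawn node $u'$.

**Theorem 5.1.** *Algorithm 3 outputs at most $2\Lambda^{6J+9}$ nodes. For every fixed realization $\phi$ that fits the guide, with probability at least $9/10$ the output meets every path in $\phi$ from $s$ to a remote node.*

The idea is as follows. A cut through a sampled node $u$ contains other nodes, which we cannot afford to guess exactly. They fall into groups, according to the depth at which they part from $u$. Each group can be moved to a nearby position independently of the others. One of these positions contains a node drawn by Attach. Each group has at most half the size of the cut, so $J$ levels of recursion suffice.

For the analysis, fix $\phi$ and sets $Z_\sigma$ as in Definition 4.4. All edges and paths below belong to $\phi$.

### 5.2 Cells and Levels

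Call a listed node *active* if it is not stray, lies in no crowded block, and lies in no $Z_\sigma$ of depth at most $q^*$.

Define $\mathrm{side}_\sigma(v)$ to be $1$ if $v\in F_\sigma$, to be $-1$ if $v$ reaches $X_\sigma\setminus Z_\sigma$ in $\phi-Z_\sigma$, and to be $0$ otherwise. The first two cases are exclusive because $Z_\sigma$ is a separator.

Two nodes are in the same $q$-*cell* if their sides agree for all splits of depth at most $q$. The only $0$-cell is the whole node set. The *children* of a $(q-1)$-cell are the $q$-cells it contains.

**Lemma 5.2.** *(a) Every path from $s$ to a remote node contains at least $\ell$ active nodes. (b) For every active $u$ and every $q\le q^*$, some uncrowded bag of depth $q$ contains all active nodes of the $q$-cell of $u$.*

Arbitrarily many edges may join different cells. We neutralize them by shifting the cells against each other. Put
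$$g_q=\ell_q/\Lambda,\qquad b_q=\ell_q/\Lambda^2 .$$
These are positive integers. Write $g_\sigma=g_q$ for a split of depth $q$. Let $d(v)$ be the least number of active nodes on a path from $s$ to $v$, capped at $\ell$, with $d(v)=\ell$ if there is no path. Summing over splits of depth at most $q^*$, define
$$f(v)=d(v)-\sum_\sigma g_\sigma\,\mathrm{side}_\sigma(v),\qquad \mathrm{load}(v)=\sum_{\sigma:\,v\in Z_\sigma}g_\sigma .$$

A *level* is an integer. Level $r$ is *clean* if $|r-f(z)|>3\,\mathrm{load}(z)$ for every node $z$ of positive load.

**Lemma 5.3.** *Let $r$ be clean and let $(u,v)$ be an edge.*

*(a) If $f(u)<r\le f(v)$, then $f(u)=r-1$, $f(v)=r$, and $v$ is active.*

*(b) If $1\le q\le q^*$ and both $f(u)$ and $f(v)$ are within $g_q/4$ of $r$, then $u$ and $v$ lie in the same $q$-cell.*

### 5.3 Assembling a Cut

The *width* $\omega(\Gamma,r)$ is the number of active nodes $v$ in the cell $\Gamma$ with $f(v)=r$.

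**Definition 5.4 (Sealing).** A set $Y$ *seals* $\Gamma$ *within $w$ of $r$* if there are clean levels $a\le b$ in $[r-w,r+w]$ such that $Y$ meets every path inside $\Gamma$ from a node with $f<a$ to a node with $f\ge b$.

By Lemma 5.3(a), if $r$ is clean and $Y$ contains the active nodes of $\Gamma$ at level $r$, then $Y$ seals $\Gamma$ within $0$ of $r$. This includes the case $\omega(\Gamma,r)=0$.

**Lemma 5.5.** *Let $r$ be clean, $1\le q\le q^*$ and $0\le w\le Jb_q$. If $Y$ seals every child of a $(q-1)$-cell $\Gamma$ within $w$ of $r$, then it seals $\Gamma$ within $w$ of $r$.*

We next show that at most levels, every cell has room to move. Partition the integers into consecutive $q$-*boxes* of length $b_q$. Let $\mathcal L_0$ be the set of clean levels whose $q$-box is at least half clean for each $1\le q\le q^*$.

For $j\ge1$, let $\mathcal L_j$ consist of the levels $r\in\mathcal L_{j-1}$ with the following property. For each $1\le q\le q^*$ and each $q$-cell $\Gamma$ with $1\le\omega(\Gamma,r)<2^j$, the $q$-box of $r$ contains

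1. a clean level $r'$ with $\omega(\Gamma,r')=0$, or
2. at least $b_q/\Lambda$ levels $r'\in\mathcal L_{j-1}$ with $1\le\omega(\Gamma,r')<2^j$.

**Lemma 5.6.** *At most $\ell/8$ integers lie outside $\mathcal L_J$.*

If $\omega(\Gamma,r)\ge1$, define the *anchor* of $(\Gamma,r)$ as follows. Starting from $\Gamma$, repeatedly pass to a child of largest width at $r$. At depth $q^*$, choose an active node of the cell at level $r$. Break ties by a fixed rule.

**Lemma 5.7.** *Let $0\le j\le J$ and $r\in\mathcal L_j$. Let $\Gamma$ be a $q$-cell with $1\le\omega(\Gamma,r)<2^{j+1}$, and let $u$ be the anchor of $(\Gamma,r)$. With probability at least $19/20$, the output of Attach$(u,j)$ seals $\Gamma$ within $jb_q$ of $r$.*

Applying this lemma to the $0$-cell gives Theorem 5.1, as detailed in the appendix.

### 5.4 Putting Together

We now prove Theorem 3.1. Let $\pi_t=\Pr[\mathrm{Fail}(Y)]$ for the set $Y$ after $t$ rounds. These numbers are nonincreasing.

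Suppose that $\pi_t\ge\epsilon/n$, and consider a fresh sample conditioned on the current failure event. It can still fail after the next round only in three cases:

- Rejection sampling times out. By Markov's inequality this has probability at most $1/10$.
- The conclusion of Lemma 4.5 fails, with probability at most $3/10$.
- The conclusion of Theorem 5.1 fails, with probability at most $1/10$.

Hence the conditional expectation of $\pi_{t+1}$ is at most $\pi_t/2$. By induction,
$$\mathbb E\big[\pi_t\cdot\mathbf 1\{\pi_t\ge\epsilon/n\}\big]\le2^{-t}.$$
Thus $\Pr[\pi_T\ge\epsilon/n]\le1/(2n)$. By Lemma 3.4, inequality (1) and $\mathrm{OPT}_{1+\eta}\ge1$, we get $I_1(B)\le(1+6\epsilon)\mathrm{OPT}_{1+\eta}$ with probability at least $1-1/n$.

The output has at most $2T\Lambda^{6J+9}$ nodes, which is the claimed bound. If this number is at least $n$, we return $V\setminus S$ at the outset. Otherwise Algorithm 3 makes fewer than $n$ calls. The other steps consist of one linear program and polynomially many samples, shortest paths and minimum cuts. ∎

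## 6 Related Work

**Influence minimization.** Node blocking under the IC model was introduced in [11]. Xie et al. [12] evaluate single blockers with dominator trees. Wang et al. [10] build on these trees to obtain the sandwich guarantee that motivated this paper. Chen and Wang [3] reduce the sampling variance. Chen [4] gives faster algorithms and restates the instance-dependent guarantee in terms of the remaining spread. These methods respect the budget exactly and scale to large graphs. Ours exceeds the budget and gives a worst-case guarantee.

**Cuts and epidemic control.** Hayrapetyan et al. [8] treat deterministic spread. Babay et al. [1] is the closest earlier work. It concerns undirected networks, mainly with edge removal, and uses the type of relaxation in Lemma 3.4. Its $O(n^{2/3})$ bounds need no change of rates and apply to all budgets, so our theorem does not subsume them. For deterministic directed multicut, Gupta [7] finds a cut of size polynomial in the optimum. Our guarantee is of a similar kind, for cuts that must work in an unseen random subgraph.

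**Techniques.** Repeatedly adding a few random edges on the boundary of an explored cluster is known as sprinkling, and was used by Grimmett and Marstrand [6]. Lemma 4.2 applies this device to two clusters. The halving in Lemma 5.7 is the standard heavy-path argument. The quasi-polynomial size arises as it does for universal trees in parity games [5].

## 7 Conclusion

For fixed accuracy and $k\ge2$, we find in polynomial time $(k\log n)^{O(\log k)}$ blockers that nearly match the best $k$ blockers at slightly higher transmission rates, on every IC network. Two questions remain open. The first is whether $\mathrm{poly}(k,\log n)$ blockers suffice. The second is whether the change of rates can be avoided on networks with cycles.

## Appendix

**Proof of Lemma 3.4.** Draw independent copies $\psi^1,\dots,\psi^N$ of $\psi$. Take variables $x_v,y_{j,v}\in[0,1]$, all zero for $v\in S$, and solve
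$$\min\ \frac1N\sum_{j,v}(1-y_{j,v})\quad\text{subject to}\quad\sum_vx_v\le k,\qquad y_{j,v}\le y_{j,u}+x_v\ \text{ for }(u,v)\in\psi^j .$$
Put $w_v=\lceil4\ell x_v/\epsilon\rceil$. The total weight is at most $4\ell k/\epsilon+n\le K\ell$.

Call a node *near* if a path of weight less than $4\ell$ reaches it from $S$. There are at most $(K\ell+1)^n$ possible weight vectors. Fix an optimal set $B^*$ at rate $1+\eta$. By Hoeffding's inequality and a union bound, some $N=\mathrm{poly}(n,1/\epsilon)$ ensures the following with probability at least $1-1/(2n)$. The average number of near nodes is within $\epsilon$ of its expectation for every weight vector, and so is the average spread under $B^*$.

Let $x$ be the indicator of $B^*$, and let $y_{j,v}$ indicate that $v$ is not reached in $\psi^j-B^*$. This solution is feasible, so the optimal value is at most $\mathrm{OPT}_{1+\eta}+\epsilon$.

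In the computed solution, a near node is reached by a path of $x$-weight less than $\epsilon$. It therefore contributes more than $1-\epsilon$ to the sum. The expected number of near nodes is thus at most
$$\frac{\mathrm{OPT}_{1+\eta}+\epsilon}{1-\epsilon}+\epsilon\le(1+5\epsilon)\,\mathrm{OPT}_{1+\eta}.\qquad∎$$

**Proof of Lemma 4.2.** Work in the graph with $C$ deleted. Put $m=\lceil16t^2/\eta^2\rceil$. Call a pair of sets *rich* if, with probability at least $1/2$, a fresh realization at rate $\lambda$ has $m$ node-disjoint paths from the first set to the second. Enlarging either set preserves richness.

Suppose that $(R,Q)$ is not rich. By the BK inequality, a fresh realization has $W(t)$ disjoint paths from $R$ to $Q$ with probability at most $\xi$. Apply Menger's theorem and add $C$ to the separator. This shows that $(R\cup C,Q)$ is $(\lambda,|C|+W(t))$-thin in the full graph.

Let $\rho=\eta/(2t)$, and define $R_i,Q_i$ like $R,Q$ but at rate $\lambda+i\rho$. It remains to bound the probability that $(R_0,Q_0)$ is rich and $R_t\cap Q_t=\emptyset$.

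Condition on the pairs up to step $i<t$, with $(R_0,Q_0)$ rich and $R_i\cap Q_i=\emptyset$. This event depends only on the states, at rates up to $\lambda+i\rho$, of edges with tail in $R_i$ or head in $Q_i$. Condition on those states too. Then:

- *Outside edges*, with both ends outside $R_i\cup Q_i$, keep their original independent clocks.
- *Boundary edges*, which leave $R_i$ or enter $Q_i$, are not yet live. By memorylessness, each becomes live in the next step independently with probability $p_\rho(e)$.

Concavity in the rate gives $p_\rho(e)\ge(\rho/\lambda)p_\lambda(e)\ge\frac{\eta}{4t}\,p_\lambda(e)$. So the next realization dominates the following experiment: draw the outside and boundary edges afresh at rate $\lambda$, then retain each live boundary edge independently with probability $\eta/(4t)$.

By richness, with probability at least $1/2$ the first stage has $m$ disjoint paths from $R_i$ to $Q_i$. Shorten them so that their internal nodes avoid $R_i\cup Q_i$. Each then has at most two boundary edges, and all its other edges are outside edges. The paths survive independently, each with probability at least $\eta^2/(16t^2)$. So at least one survives with probability at least $1-1/e$.

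Hence $R_{i+1}$ and $Q_{i+1}$ intersect with conditional probability at least $1/4$. Multiplying over the $t$ steps proves the lemma. ∎

**Proof of Lemma 4.5.** Conditioning on $\mathcal E$ multiplies probabilities by at most $n/\epsilon$. Call the extra sample $\tau$ the *test sample*.

*Step 1 of the algorithm is well defined.* Along an edge of $\psi$, the value $c$ rises by at most one, and only on entering a marked node. Since $\pi\subseteq\psi$ ends at a far node, it meets each of the disjoint sets $C_1,\dots,C_{4\ell}$. Fewer than $\ell$ of them have more than $K$ nodes. Fewer than $2\ell$ contain a listed node of $\pi$. So at least $\ell$ values of $r$ are available.

*Far nodes are remote.* At most $K$ samples create a list. The probability that a fresh sample would create one cannot increase as lists are added. After $10K$ samples its expectation is therefore at most $1/10$. If the test sample would not create a list, all its far nodes are remote.

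*The splits are thin.* Apply Lemma 4.2 with $\lambda=1+\eta/2$ and $t=t_1$ to all triples $A,X,C$ of sets of size at most $K$. For each of the first $10K$ samples, all the implications hold except with probability $\xi n/\epsilon$.

Consider a split $\sigma$ in a list created by such a sample. Suppose the entry just before it lies in $C_r$. Put $C=C_r$ and $O=\{v:c(v)<r\}$. Every edge of $\psi$ leaving $O$ ends in $C$.

Each maximal run of $\pi$ inside $O$ is followed by a node of $C$. Each maximal run outside $O\cup C$ is preceded by a node of $C$. So there are at most $K$ runs of each kind. Let $A$ contain the first nodes of the former runs, and $X$ the last nodes of the latter.

Then $C$ separates $A$ from $X$ in $\psi$. The runs are live in $\phi$ and avoid $C$, so $A_\sigma\subseteq R\cup C$ and $X_\sigma\subseteq Q$. Hence $(A_\sigma,X_\sigma)$ is $(1+\eta/2,D_1)$-thin.

*The enlarged sets are separable.* Fix the lists. For each $\sigma$ and $j$, we have $|C_\sigma(\tau_j)|\le D_1$ except with probability $\xi n/\epsilon$.

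Apply Lemma 4.2 to $A_\sigma,X_\sigma$, with $\lambda=1$ and $t=t_2$, and to all sets $C$ of size at most $D_1$. The separator built in its proof contains $C$, so it also separates $R\cup C$ from $Q\cup C\supseteq X_\sigma$. Thus, except with a further probability $\xi n/\epsilon$, the pair $(R_\sigma(\tau_j),X_\sigma)$ is $(1,D_2)$-thin.

In the test sample, let $Z_\sigma$ be the union of $C_\sigma(\tau)$ and minimum separators of these $M$ pairs in $\phi$. It separates $A^+_\sigma$ from $X_\sigma$. Its size is at most $D$ except with probability $(M+1)\xi n/\epsilon$. There are fewer than $K\ell$ splits, so all the exceptions involving $\xi$ have total probability at most
$$\big(10K+K\ell(3M+1)\big)\,\xi n/\epsilon=1/10 .$$

*Few nodes are stray.* Fix the lists, a listed node $v$, a list $i$ and a depth $q\ge1$. For a sample $\tau'$, let $a(\tau')$ be the least $m$ with $v\in R_{\sigma(i,q,m)}(\tau')$, or $2^q$ if there is none.

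Since $Z_\sigma\supseteq C_\sigma(\tau)$, we have $F_\sigma\subseteq R_\sigma(\tau)$. So if $(i,q)$ makes $v$ stray, then $a(\tau)<a(\tau_j)$ for all $j$. The $M+1$ samples are exchangeable, so this has probability at most $1/(M+1)$.

The expected number of stray nodes is at most $K\ell\cdot Kh/(M+1)\le\ell/20$. Their number exceeds $\ell/2$ with probability at most $1/10$. The three error bounds of $1/10$ sum to $3/10$. ∎

**Proof of Lemma 5.2.** (a) Fix $i$ and $q$. The bags partition $H$, so at most $K\ell/(\Lambda\ell_q)$ of the corresponding blocks are crowded. All crowded blocks together therefore contain at most $K^2(h+1)\ell/\Lambda\le\ell/4$ nodes.

There are at most $K\ell/\Lambda^2$ splits of depth at most $q^*$. Their separators contain at most $KD\ell/\Lambda^2\le\ell/4$ nodes. Adding the stray nodes, at most $\ell$ listed nodes are inactive. A path to a remote node has at least $2\ell$ listed nodes, which proves (a).

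(b) Suppose $u$ is in the $m$-th $q$-block of list $i$. This block is not crowded. Let $v$ be an active node in the $q$-cell of $u$.

For $m'<m$, the node $u$ has side $-1$ at $\sigma(i,q,m')$, and hence so does $v$. The separator property gives $v\notin A^+_{\sigma(i,q,m')}$.

If $m<2^q$, both nodes have side $1$ at $\sigma(i,q,m)$. Since $v$ is not stray, it follows that $v\in A^+_{\sigma(i,q,m)}$. Whether or not $m=2^q$, we get $v\in P(i,q,m)$. ∎

**Proof of Lemma 5.3.** Along an edge with neither end in $Z_\sigma$, the value $\mathrm{side}_\sigma$ cannot decrease. Nodes of $Z_\sigma$ have side $0$, so along any other edge it decreases by at most one. Therefore
$$f(v)-f(u)\le\mathbf 1\{v\text{ active}\}+\mathrm{load}(u)+\mathrm{load}(v)-\sum_{\sigma:\ \mathrm{side}_\sigma(v)>\mathrm{side}_\sigma(u)}g_\sigma .\tag{2}$$
Let $\mu$ be the larger of the two loads. It is an integer.

(a) If $\mu\ge1$, then (2) gives $f(v)-f(u)\le3\mu$. Both values are then within $3\mu$ of $r$, which contradicts cleanness. So $\mu=0$, and the claim follows from (2).

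(b) Suppose the sides differ at a split $\sigma$ of depth at most $q$, so that $g_\sigma\ge g_q$. If the side decreases, one end lies in $Z_\sigma$ and $\mu\ge g_q$. If it increases, (2) gives $-g_q/2\le1+2\mu-g_q$. Since $g_q\ge\Lambda\ge3$, this yields $\mu\ge g_q/12$. In both cases an end of load $\mu$ is within $g_q/4\le3\mu$ of $r$, a contradiction. ∎

**Proof of Lemma 5.5.** Let $a$ be the smallest, and $b$ the largest, of the clean levels used to seal the children. Take a path in $\Gamma$ from $f<a$ to $f\ge b$. End it at its first node with $f\ge b$, and start it at the last preceding node with $f<a$.

By Lemma 5.3(a), all values on this subpath lie in $[a-1,b]$. They are within $Jb_q+1\le g_q/4$ of $r$. By Lemma 5.3(b), the subpath stays in one child. It starts below the lower level of that child and ends at or above its upper level. Hence it meets $Y$. ∎

**Proof of Lemma 5.6.** Each list has $2^{q-1}$ splits of depth $q$, so
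$$\sum_\sigma g_\sigma\le Kh\ell/\Lambda\le\ell/128 .\tag{3}$$
The total load is at most $DKh\ell/\Lambda$. A node of positive load makes at most seven times its load many levels unclean. So the number $U$ of unclean levels is at most $7DKh\ell/\Lambda$.

A box that is less than half clean has fewer clean levels than unclean ones. Thus at most $(h+1)U\le14DKh^2\ell/\Lambda$ integers lie outside $\mathcal L_0$.

Now fix $j\ge1$. Charge each $r\in\mathcal L_{j-1}\setminus\mathcal L_j$ to a pair, consisting of a $q$-cell $\Gamma$ and the $q$-box of $r$, for which the defining property fails. Since alternative 2 fails, each pair is charged fewer than $b_q/\Lambda$ times.

The box of a charged pair has at least $b_q/2$ clean levels. Since alternative 1 fails, each of them holds an active node of $\Gamma$. Distinct pairs at the same depth use disjoint sets of nodes. So at most $2K\ell/b_q$ pairs are charged at depth $q$, and
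$$|\mathcal L_{j-1}\setminus\mathcal L_j|\le2Kh\ell/\Lambda .$$
The total number of excluded integers is at most $(14DKh^2+2KhJ)\ell/\Lambda\le\ell/8$. ∎

**Proof of Lemma 5.7.** Let $e_j$ be the largest failure probability at parameter $j$, over all admissible $\Gamma$ and $r$. Let $\Gamma=\Gamma_q\supseteq\dots\supseteq\Gamma_{q^*}$ be the chain defining the anchor $u$. By Lemma 5.2(b), Attach$(u,j)$ outputs every active node of $\Gamma_{q^*}$. It therefore seals that cell within $0$ of $r$.

If $j=0$, then $u$ is the only active node of $\Gamma$ at level $r$. Hence $e_0=0$.

Let $j\ge1$. Consider a child $\Gamma'\ne\Gamma_{q'}$ of $\Gamma_{q'-1}$, where $q<q'\le q^*$. Its width at $r$ is at most half that of its parent, and so is less than $2^j$. We show that it is sealed within $jb_{q'}$ of $r$, except with small probability.

If its width at $r$ is zero, or if alternative 1 holds for it, this is automatic. Otherwise alternative 2 supplies at least $b_{q'}/\Lambda$ levels $r'\in\mathcal L_{j-1}$ with $|r'-r|<b_{q'}$ and $1\le\omega(\Gamma',r')<2^j$. The anchors of the pairs $(\Gamma',r')$ are distinct active nodes of $\Gamma_{q'-1}$.

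By Lemma 5.2(b), these anchors lie together with $u$ in an uncrowded bag of size at most $\Lambda\ell_{q'-1}=2\Lambda^3b_{q'}$. Each draw from this bag hits one of them with probability at least $1/(2\Lambda^4)$. All $\Lambda^5$ draws miss with probability at most $e^{-\Lambda/2}$.

The recursive call on the first hit uses fresh randomness. Except with probability $e_{j-1}$, it seals $\Gamma'$ within $(j-1)b_{q'}$ of $r'$, and hence within $jb_{q'}$ of $r$.

Suppose all these children are sealed. Apply Lemma 5.5 along the chain, from depth $q^*$ back to depth $q$. It shows that each $\Gamma_{q'}$ is sealed within $jb_{q'}$ of $r$, since $b_{q'}$ grows as $q'$ decreases.

The children off the chain are disjoint, so fewer than $2^{j+1}$ of them have positive width at $r$. Therefore
$$e_j\le2^{j+1}\big(e^{-\Lambda/2}+e_{j-1}\big).$$
This gives $e_j\le2^{(J+1)^2}e^{-\Lambda/2}$. Since $J+1\le K$ and $\Lambda\ge128K^2$, the bound is below $1/20$. ∎

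**Proof of Theorem 5.1.** If the algorithm returns $H$, both claims are immediate. Otherwise, each node lies in at most $K(h+1)\le\Lambda$ bags. A call therefore adds at most $\Lambda^4$ nodes directly and makes at most $\Lambda^6$ recursive calls. There are at most $2\Lambda^{6J+5}$ calls in all, which gives the size bound.

We may assume that some remote node is reachable. By Lemma 5.2(a) and (3), we have $f(s)\le\ell/128$, while $f\ge127\ell/128$ at every remote node. Let $\Gamma_0$ be the $0$-cell. By Lemma 5.3(a), it has positive width at every clean level in $(\ell/4,3\ell/4]$.

Of the $\ell/2$ levels in this interval, at most $\ell/8$ lie outside $\mathcal L_J$. At most $K\ell/2^{J+1}\le\ell/8$ have width at least $2^{J+1}$. The remaining levels give at least $\ell/4$ distinct anchors.

The initial draws miss all these anchors with probability at most $e^{-\Lambda^5/(4K)}<1/20$. After a hit at level $r$, Lemma 5.7 shows that $\Gamma_0$ is sealed within $Jb_0\le\ell/128$ of $r$, except with probability $1/20$. Every path from $s$ to a remote node starts below this window and ends above it. Hence it meets the output. ∎

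**Proof of Corollary 3.2.** The function $\chi(\lambda)=\ln\mathrm{OPT}_\lambda$ is nondecreasing and takes values in $[0,\ln n]$. For $\eta=\gamma\epsilon/(4\ln n)$,
$$\int_0^1\big(\chi(\lambda+\eta)-\chi(\lambda)\big)\,d\lambda\le\eta\ln n=\gamma\epsilon/4 .$$
Let $\mathcal X$ be the set on which the integrand exceeds $\epsilon/4$. Its measure is at most $\gamma$.

For $\lambda\notin\mathcal X$, apply Theorem 3.1 to the probabilities $p_\lambda$, with parameters $\epsilon/4$ and $\eta$. Since $\lambda(1+\eta)\le\lambda+\eta$,
$$I_\lambda(B)\le(1+\epsilon/4)\,e^{\epsilon/4}\,\mathrm{OPT}_\lambda\le(1+\epsilon)\,\mathrm{OPT}_\lambda .\qquad∎$$

**Proof of Theorem 3.3.** Take $\psi=\phi$. Lemma 3.4 and inequality (1) use only the independence of different samples, so they remain valid. The marked graph is acyclic.

Sort all nodes in reverse topological order. Cut the marked nodes, in this order, into lists of length $\ell$, leaving fewer than $\ell$ unlisted. Every far node is then remote. Let $A^+_\sigma$ contain all nodes up to and including the last node of $A_\sigma$ in this order.

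No edge leaves $A_\sigma^+$, and $A_\sigma^+$ is disjoint from $X_\sigma$. So we may take $Z_\sigma=\emptyset$. Then $F_\sigma\subseteq A_\sigma^+$, and no node is stray. Thus every realization fits this guide with $D=1$.

The proof of Theorem 5.1 works for any integer $D\ge1$ and concerns one fixed realization. Let $Y$ be the union of $T$ independent runs of Algorithm 3. The expectation of $\Pr[\mathrm{Fail}(Y)]$ is at most $10^{-T}$. By Markov's inequality, it exceeds $\epsilon/n$ with probability at most $1/(2n)$. The bounds on spread, size and running time follow as in Section 5.4. ∎
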